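\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{A short proof of the asymptotic normality of the least squares estimator with Brownian noise sampled at random times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Roa, Torres and Tudor on the limit distribution of the least squares estimator in a regression model with Brownian noise, under jittered or renewal sampling. A deterministic inequality shows that the conditional variance of the rescaled numerator is close to the denominator whenever the sampling times are close to the regular grid. This inequality replaces the moment calculations of the original proof, and it serves for both sampling schemes.
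\end{abstract}

\vskip0.3cm
{\bf 2010 AMS Classification Numbers:} 60F05; 62J05; 62M09.

\vskip0.3cm
{\bf Key Words and Phrases:} least squares estimator, jittered sampling, renewal sampling, Abel's inequality.

\section{Introduction}

In many applications the instants at which data are recorded are themselves random. The consequences for inference have been examined, for example, by \citet{Ma} for density estimation and by \citet{AM} for diffusion models in finance. Two standard schemes, used by \citet{Vi}, are jittered sampling, where each point of a regular grid is slightly displaced, and renewal sampling, where the gaps between observations are independent. \citet{Ar} studied the consistency of the least squares estimator (LSE) of a linear trend under both schemes.

This note concerns the model
\begin{equation}\label{model}
Y_{\tau_i}=a\tau_i+W_{\tau_i}-W_{\tau_{i-1}},\qquad i=1,\dots,n,
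\end{equation}
where $W$ is a standard Brownian motion, the times $\tau_i$ are sampled at rate $N$ independently of $W$, and $n\sim\alpha N$. \citet[Theorem 1]{RTT} proved that the LSE $\hat a_N$ satisfies $N(\hat a_N-a)\to\mathcal N(0,3/\alpha^3)$ in law. They observe that, given the times, the rescaled numerator of $\hat a_N-a$ is Gaussian, with a random variance $Q_N$. They find the limit of $Q_N$ by computing its first two moments for each scheme, which takes several pages and uses joint densities of up to four sampling times. The limit of the denominator $D_N$ is a separate result, taken from \citet{Ar}.

The closest later work that we know is \citet{BTV}. For $n=N$ and negatively superadditive dependent gaps with a moment bound of order greater than two, their Theorem 2.6 gives $N(\hat a_N-a)\to3\int_0^1(W_1-W_s)\,ds$ almost surely, and their Remark 2.7 indicates the extension to jittered sampling. They allow any continuous noise, even one depending on the times, and we do not recover that result. They control the largest gap, the last time and the denominator in turn, with Rosenthal's inequality and the Borel--Cantelli lemma. They then sum the numerator by parts and pass to the limit in Riemann sums of the path of $W$. Asymptotic normality follows once the law of the limiting integral is identified.

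Our aim is to prove the theorem of \citet{RTT} with much less work. We keep their conditioning step, and add the observation that $Q_N$ needs no separate study, because
\[
|Q_N-D_N|\le 2\delta_N(1+\delta_N)^2,\qquad\text{where }\ \delta_N=\max_{0\le i\le N}\Big|\tau_i-\frac iN\Big|.
\]
This is an instance of Abel's classical inequality. Summation by parts, which \citet{BTV} apply to the noise, is here applied to the sampling errors $\tau_i-i/N$. As in \citet{Ar} and \citet{BTV}, we compare $D_N$ with its value on the regular grid, and $\delta_N$ controls this comparison too. It only remains to check that $\delta_N\to0$, which takes one line for each scheme. No result of these three papers is used.

The note is arranged in the following way. Section 2 presents the sampling schemes. Section 3 introduces the estimator and states the deterministic inequalities. Section 4 derives the limit distribution, and Section 5 sums up. The two short proofs postponed from Sections 2 and 3 form the appendix.

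\section{Preliminaries}

\subsection{Random times}

For each $N$, the times $0=\tau_0<\tau_1<\dots<\tau_N$ follow one of the two schemes below. Their dependence on $N$ is left out of the notation.

\begin{enumerate}
\item {\bf Jittered sampling (JS).} Here
\begin{equation}\label{js}
\tau_i=\frac iN+\nu_{i,N},\qquad |\nu_{i,N}|<\frac1{2N},\qquad i=1,\dots,N.
\end{equation}
\citet{RTT} also take the $\nu_{i,N}$ to be independent, with a common symmetric density and variance $c_1/N^2$. We do not need these assumptions.

\item {\bf Renewal sampling (RS).} Here
\begin{equation}\label{rs}
\tau_i=t_1+\dots+t_i,\qquad i=1,\dots,N,
\end{equation}
where the $t_j$ are independent and exponential with parameter $N$. They have mean $1/N$ and variance $1/N^2$.
\end{enumerate}

We write $\mathcal T$ for the $\sigma$-field generated by all the sampling times. The Brownian motion $(W_t)_{t\ge0}$ is independent of $\mathcal T$. The law of the times enters the proof only through the next lemma, which is proved in the appendix.

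\begin{lemma}\label{grid}
Under \eqref{js} or \eqref{rs}, $\delta_N=\max_{0\le i\le N}|\tau_i-i/N|$ tends to $0$ in probability as $N\to\infty$.
\end{lemma}

\subsection{The number of observations}

Fix $0<\alpha\le1$. The number of observations is any deterministic integer $n=n(N)$ such that
\begin{equation}\label{number}
1\le n\le N,\qquad \frac nN\xrightarrow[N\to\infty]{}\alpha .
\end{equation}
This includes the choices of \citet{RTT}: $n=[\alpha N]$ in the RS case and, in the JS case, $n=N$ or $n=N-1$ according to whether the last observation is kept or discarded. We do not require $\tau_n\le1$. Remark \ref{window} shows that their restriction to the window $[0,1]$ leaves the limit unchanged.

\section{Least squares estimator}

The LSE of $a$ in \eqref{model} is $\hat a_N=\sum_{i=1}^n\tau_iY_{\tau_i}\big/\sum_{i=1}^n\tau_i^2$. Substituting \eqref{model} gives
\begin{equation}\label{error}
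\hat a_N-a=\frac{A_N}{D_N},\qquad
A_N=\frac1N\sum_{i=1}^n\tau_i\,(W_{\tau_i}-W_{\tau_{i-1}}),\qquad
D_N=\frac1N\sum_{i=1}^n\tau_i^2 .
\end{equation}
We also set
\[
Q_N=\sum_{i=1}^n\tau_i^2\,(\tau_i-\tau_{i-1}).
\]
Both $D_N$ and $Q_N$ are positive. They are sums of the same increasing terms $\tau_i^2$, with weights $1/N$ and $\tau_i-\tau_{i-1}$ respectively. The ratio of these weights need not be near $1$. However, their partial sums differ by at most $\delta_N$, and for increasing terms this is enough.

\begin{prop}\label{compare}
For every realization of the times,
\begin{equation}\label{key}
\Big|D_N-\frac1{N^3}\sum_{i=1}^ni^2\Big|\le\delta_N(2+\delta_N)
\qquad\text{and}\qquad
|Q_N-D_N|\le2\delta_N(1+\delta_N)^2 .
\end{equation}
\end{prop}

The proof is in the appendix.

\section{Limit distribution of the LSE}

The next statement is the conditioning step of \citet{RTT}, in standardized form.

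\begin{prop}\label{gauss}
For every $N$, the variable $Z_N=NA_N/\sqrt{Q_N}$ is standard normal and independent of $\mathcal T$.
\end{prop}

\noindent{\bf Proof:} For fixed $0=x_0<x_1<\dots<x_n$, the sum $\sum_i x_i(W_{x_i}-W_{x_{i-1}})$ has independent centered Gaussian terms, so its law is $\mathcal N\big(0,\sum_i x_i^2(x_i-x_{i-1})\big)$. Since $W$ is independent of $\mathcal T$, the conditional law of $Z_N$ given $\mathcal T$ is therefore $\mathcal N(0,1)$. \qed

\medskip
We can now prove the theorem.

\begin{theorem}\label{main}
Let the times be given by \eqref{js} or \eqref{rs}, and let $n$ satisfy \eqref{number}. Then
\[
N(\hat a_N-a)\xrightarrow[N\to\infty]{\mathcal L}\mathcal N\Big(0,\frac3{\alpha^3}\Big).
\]
\end{theorem}

\noindent{\bf Proof:} By \eqref{error},
\begin{equation}\label{product}
N(\hat a_N-a)=\sigma_NZ_N,\qquad \sigma_N=\frac{\sqrt{Q_N}}{D_N}.
\end{equation}
We have $N^{-3}\sum_{i=1}^ni^2=n(n+1)(2n+1)/(6N^3)\to\alpha^3/3$. By Lemma \ref{grid} and Proposition \ref{compare}, both $D_N$ and $Q_N$ tend to $\alpha^3/3$ in probability. Hence $\sigma_N\to\sigma:=\sqrt{3/\alpha^3}$ in probability. Since $Z_N$ is standard normal by Proposition \ref{gauss}, Slutsky's lemma finishes the proof. \qed

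\medskip
The rest of this section consists of complements, which the proof above does not use.

\begin{remark}\label{window}
Theorem \ref{main} also holds under $\PP(\,\cdot\mid B_N)$, for any events $B_N\in\mathcal T$ with $\liminf\PP(B_N)>0$. Indeed, $Z_N$ remains standard normal by Proposition \ref{gauss}, and for every $\eta>0$,
\[
\PP(|\sigma_N-\sigma|>\eta\mid B_N)\le\frac{\PP(|\sigma_N-\sigma|>\eta)}{\PP(B_N)}\longrightarrow0 .
\]
For $\alpha<1$ we may take $B_N=\{\tau_n\le1\}$, whose probability tends to $1$ by Lemma \ref{grid}. We may also take a fixed event of $\mathcal T$, of probability greater than $1-\varepsilon$, on which $\tau_n\le1$ for large $N$. This is the role of the set $\Omega_{\alpha,\varepsilon}$ in the RS case of \citet{RTT}.

In the JS case they stay in $[0,1]$ through the convention $Y_{\tau_N}=0$, which in their proof removes the $N$th term of $A_N$ in \eqref{error}. This is our case $n=N-1$. Keeping the $N$th term of $D_N$ in \eqref{error} changes $D_N$ by $\tau_N^2/N\to0$, so the limit is the same.
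\end{remark}

\begin{remark}\label{general}
Theorem \ref{main} holds for any strictly increasing times, independent of $W$, such that $\tau_0=0$ and $\tau_{[sN]}\to s$ in probability for each $s\in[0,1]$. To see this we use the monotonicity argument familiar from the Glivenko--Cantelli theorem. Fix an integer $m\ge1$. If $k/m\le i/N\le(k+1)/m$ with $0\le k<m$, then $\tau_{[kN/m]}\le\tau_i\le\tau_{[(k+1)N/m]}$. Therefore
\[
\delta_N\le\frac1m+\max_{0\le k\le m}\Big|\tau_{[kN/m]}-\frac km\Big| .
\]
Letting $N\to\infty$ and then $m\to\infty$ gives the conclusion of Lemma \ref{grid}, and the rest of the proof is unchanged. By the weak law of large numbers, this covers renewal sampling with gaps $X_j/N$, for any positive i.i.d.\ variables $X_j$ of mean $1$, even with infinite variance.
\end{remark}

We close with the speed of convergence in the JS case, with $n=N-1$ or $n=N$. \citet{RTT} state a rate $1/N$, by an argument that treats $NA_N$ as Gaussian, although it is only conditionally so. The rate can be obtained from \eqref{product}. Since $\delta_N\le1/(2N)$, the bounds \eqref{key} give $|\log(\sigma_N/\sigma)|\le C/N$ for large $N$, with $C$ deterministic. The density $p_s$ of $\mathcal N(0,s^2)$ satisfies $\int|\partial_sp_s(x)|\,dx=s^{-1}\E|Z_N^2-1|\le2/s$. As $Z_N$ is independent of $\sigma_N$, the total variation distance between the law of $N(\hat a_N-a)$ and $\mathcal N(0,3)$ is at most
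\[
\frac12\,\E\int_{\mathbb R}|p_{\sigma_N}(x)-p_\sigma(x)|\,dx\le\E\Big|\log\frac{\sigma_N}{\sigma}\Big|\le\frac CN .
\]

\section{Conclusions}

\begin{itemize}
\item The normalized error is a standard normal variable multiplied by a function of the times. The single quantity $\delta_N$ controls the distance from this function to its value on the regular grid.
\item The proof needs no joint densities, no moments of $Q_N$ or $D_N$, no almost sure limit theorem and no approximation of an integral of the Brownian path.
\item The exponential law of the gaps, and the independence and symmetry of the jitter, have no effect on the limit.
\end{itemize}

\section{Appendix}

\subsection{Proofs}

\noindent{\bf Proof of Lemma \ref{grid}:}

\smallskip
\noindent{\bf Jittered sampling case:} By \eqref{js}, $\delta_N\le1/(2N)$.

\smallskip
\noindent{\bf Renewal sampling case:} Kolmogorov's inequality \citep[Theorem 22.4]{Bi} states that the partial sums $S_i$ of independent, centered, square integrable variables satisfy $\PP(\max_{i\le N}|S_i|\ge\eta)\le\mathrm{Var}(S_N)/\eta^2$ for all $\eta>0$. With $S_i=\sum_{j\le i}(t_j-1/N)=\tau_i-i/N$, it gives $\PP(\delta_N\ge\eta)\le1/(N\eta^2)\to0$. \qed

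\bigskip
\noindent{\bf Proof of Proposition \ref{compare}:} Put $e_i=\tau_i-i/N$, so that $|e_i|\le\delta_N$ and $0\le\tau_i\le1+\delta_N$. Then
\[
\Big|\tau_i^2-\frac{i^2}{N^2}\Big|=|e_i|\Big(\tau_i+\frac iN\Big)\le\delta_N(2+\delta_N).
\]
Summing these $n\le N$ inequalities and dividing by $N$ gives the first bound. For the second, write $\tau_i^2=\sum_{j=1}^i(\tau_j^2-\tau_{j-1}^2)$ and exchange the order of summation:
\[
Q_N-D_N=\sum_{i=1}^n\tau_i^2\,(e_i-e_{i-1})=\sum_{j=1}^n(\tau_j^2-\tau_{j-1}^2)\,(e_n-e_{j-1}).
\]
The factors $\tau_j^2-\tau_{j-1}^2$ are positive with sum $\tau_n^2\le(1+\delta_N)^2$, and $|e_n-e_{j-1}|\le2\delta_N$. This gives the second bound. \qed

\begin{thebibliography}{9}

\bibitem[A\"{\i}t-Sahalia and Mykland(2003)]{AM}
A\"{\i}t-Sahalia, Y. and Mykland, P. A. (2003). The effects of random and discrete sampling when estimating continuous-time diffusions. \emph{Econometrica} 71(2), 483--549.

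\bibitem[Araya et al.(2019)]{Ar}
Araya, H., Bahamonde, N., Ferm\'{\i}n, L., Roa, T. and Torres, S. (2019). Parameter estimation for random sampled regression model with long memory noise. arXiv:1902.08590.

\bibitem[Bertin, Torres and Viitasaari(2021)]{BTV}
Bertin, K., Torres, S. and Viitasaari, L. (2021). Least square estimators in linear regression models under negatively superadditive dependent random observations. arXiv:2110.02756.

\bibitem[Billingsley(1995)]{Bi}
Billingsley, P. (1995). \emph{Probability and Measure}, 3rd edition. Wiley, New York.

\bibitem[Masry(1983)]{Ma}
Masry, E. (1983). Probability density estimation from sampled data. \emph{IEEE Transactions on Information Theory} 29(5), 696--709.

\bibitem[Roa, Torres and Tudor(2020)]{RTT}
Roa, T., Torres, S. and Tudor, C. (2020). Limit distribution of the least square estimator with observations sampled at random times driven by standard Brownian motion. arXiv:2012.08966.

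\bibitem[Vilar(1995)]{Vi}
Vilar, J. A. (1995). Kernel estimation of the regression function with random sampling times. \emph{Test} 4(1), 137--178.

\end{thebibliography}

\end{document}
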